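\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{A Tight Accuracy Barrier for Planning in Weakly Coupled\\ Continuous-Time Graph-based Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation theory promises planning methods whose error is governed by the coupling between agents and not by their number. We determine how far this promise holds for continuous-time graph-based Markov decision processes. We assume maximum degree $\Delta\ge3$, bounded local rewards, and that actions and neighbours change an agent's transition rates by at most $\eps\le\Delta^{-2}$ times the discount rate. For every order $k$ we give a planner with error $O(\eps^{k+1})$ per agent. For fixed $k$, $\Delta$ and local state and action spaces, it runs in time linear in the number of agents. At a suitable order its error is $\eps^{\log_2\log_\Delta(1/\eps)-O(1)}$. In the worst case this is optimal up to a factor polynomial in $\eps$: for every fixed rational $\eps$, reaching error $\eps^{\log_2\log_\Delta(1/\eps)+O(1)}$ is NP-hard. The same barrier holds unconditionally for policies that must work from every initial state and observe a neighbourhood of fixed radius $\kappa$, however large. For fixed $\kappa\ge1$ and $\eps\to0$, the worst-case loss of the best such policy has order exactly $\eps^{1+\lfloor\log_2\kappa\rfloor}$. Continuous time is essential, since with simultaneous updates in discrete time the order $\eps^2$ is already NP-hard.
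\end{abstract}

\section{Introduction}
Containing an epidemic, managing a forest and synchronizing a network of devices all involve many agents, each of which interacts with a few others and changes state at irregular times. Such tasks are modelled by graph-based Markov decision processes (GMDPs) \cite{Sabbadin} in continuous time \cite{Kan}. The joint state space grows exponentially with the number $N$ of agents, and general factored problems are hard even to approximate \cite{Lusena}. Practical methods rely on linear programming with basis functions \cite{Guestrin}, or on mean-field and variational approximations \cite{Sabbadin,Cheng}.

Linzner and Koeppl \cite{LK} proposed to treat the coupling between agents as a small parameter $\eps$, in the manner of Plefka's expansion \cite{Plefka}. The attraction is that such an approximation might be improved order by order. Their expansion is of first order, concerns a variational bound for a given policy, and does not bound the loss of the policy that is returned. Two questions remain. Can optimal planning be carried to every order in $\eps$, uniformly in $N$? And if $\eps$ is small enough, do higher orders eventually solve the problem?

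Related guarantees come from the study of locality. For a \emph{given} local policy, the influence of distant agents on local values decays exponentially \cite{Qu,Chakraborty}. For \emph{optimal} decisions, positive results use further structure, such as linear-quadratic dynamics \cite{Shin}, convex costs \cite{Jackson}, or random rewards in static problems \cite{Gamarnik}. Closest to us, Zhang et al.\ \cite{Zhang} asked how much is lost when each agent observes only its $\kappa$-hop neighbourhood. They proved a bound decaying polynomially in $\kappa$, in discrete time, under weak interactions and sufficiently strong entropy regularization.

In this work we answer the first question positively and, unless $\mathrm{P}=\mathrm{NP}$, the second negatively. We use no regularization, convexity or randomness of rewards. Our parameter $\eps$ bounds the effect of both neighbours and actions on an agent's rates (Definition~\ref{def:coupled}). For maximum degree $\Delta\ge3$ and $\eps\le\Delta^{-2}$, put
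\[
\xi\equiv\log_\Delta(1/\eps),\qquad \ell\equiv\log_2\xi .
\]
We prove the following.
\begin{itemize}
\item Planning is possible to every order, with policies of radius $2^k$ at order $k$. Stopping near order $\ell$ gives error $\eps^{\ell-3}$ per agent, in time linear in $N$ when the other parameters are fixed (Theorem~\ref{thm:upper}).
\item Error $\eps^{\ell+C}$ is NP-hard for an absolute constant $C$, already with three states and two actions per agent (Theorem~\ref{thm:hard}).
\item The worst-case loss of the best $\kappa$-hop policy, chosen before the initial state is known, is $\eps^{\log_2\min\{\kappa,\xi\}\pm O(1)}$ (Theorem~\ref{thm:local}). This answers the question of \cite{Zhang} for our unregularized continuous-time model. The loss does not vanish as $\kappa\to\infty$.
\end{itemize}

One mechanism explains both sides. The maximum over actions is not smooth, so an agent that is otherwise indifferent responds fully to arbitrarily weak incentives from two distant agents. Each order in $\eps$ can therefore \emph{double} the range of the effective interaction. After $\ell$ orders the range is $\xi$, the radius at which a ball can hold $1/\eps$ agents. A ball of that size can store a bit despite the weak control, and planning becomes a global constraint satisfaction problem.

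Several tools are borrowed. Our planner is a successive approximation of the Bellman equation, and is not the variational algorithm of \cite{LK}. The bisection argument is a random version of the halving strategy in Ehrenfeucht--Fra\"iss\'e games \cite{Libkin}. Replacing variables by equality gadgets follows \cite{PY}, and the use of large girth follows \cite{Linial}. Hardness of approximating optimal policies under random arrivals is known for online matching \cite{PPSW,Teng}.

Section 2 fixes the model. Section 3 develops the planner, and Section 4 proves the matching lower bounds. Section 5 examines what happens with strong actions and in discrete time.

\section{Background}
\textbf{Continuous-time GMDPs.}
There are $N$ agents on a graph of maximum degree at most $\Delta\ge3$; directions of edges are ignored. Let $B(n,\rho)$ be the ball of radius $\rho$ around agent $n$, and let $b(\rho)\equiv\max_n|B(n,\rho)|\le2\Delta^\rho$. Each agent has at most $q$ states and at most $q$ actions, where $q\ge2$. We write $s=(x_1,\dots,x_N)$ for the joint state. Under action $a$, agent $n$ jumps to $y\ne x_n$ at rate $w_n(y\mid s,a)$ and earns reward at rate $R_n(s,a)\in[-1,0]$. Both depend on $s$ only through the states in $B(n,1)$.

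A policy assigns a distribution over actions to each agent at each time. It may use the whole past and an independent random seed. Rates and rewards are averaged over these distributions. For a discount rate $\lambda>0$, the value and the value per agent are
\[
V^\pi(s)=\E\Big[\int_0^\infty e^{-\lambda t}\sum_nR_n(S(t),A_n(t))\,\mathrm{d}t\;\Big|\;S(0)=s\Big],\qquad v^\pi\equiv\frac{\lambda}{N}V^\pi\in[-1,0].
\]
Their suprema over policies are $V^*$ and $v^*$. The function $V^*$ is the unique solution of the Bellman equation, and it is attained by a stationary policy \cite{Puterman}. The \emph{loss} of $\pi$ is $\max_s\{v^*(s)-v^\pi(s)\}$.

\medskip\noindent\textbf{Weak Coupling.}
The network can influence an agent directly, or through an action that was chosen by looking at other agents. Both routes contribute to the perturbation parameter in \cite[Appendix F]{LK}. To optimize over all policies within the weakly coupled regime, we bound both.

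\begin{definition}\label{def:coupled}
A GMDP is \emph{$\eps$-coupled} if its rates have the form
\[
w_n(y\mid s,a)=w_n^0(y\mid x_n)+g_n(y\mid s,a),\qquad \sum_{y\ne x_n}|g_n(y\mid s,a)|\le\eps .
\]
Here $w^0_n(y\mid x)\ge\mu\,\nu_n(y)$ for $y\ne x$, with probability vectors $\nu_n$ and a mixing rate $\mu\ge0$ such that $\lambda+\mu\ge1$.
\end{definition}

The last condition fixes the unit of time. One may always take $\mu=0$ and measure $\eps$ relative to the discount rate. Allowing $\mu>0$ gives bounds that stay uniform as $\lambda\to0$ when the uncoupled agents mix. The definition also covers short horizons: any GMDP with exit rates at most one and discount rate $1/\eps$ is $\eps$-coupled after rescaling time. Rewards may couple neighbours at full strength. In Sections 3 and 4 we assume $0<\eps\le\Delta^{-2}$, so that $\xi\ge2$ and $\ell\ge1$.

\medskip\noindent\textbf{Local Policies.}
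A policy is \emph{$\kappa$-hop} if the choice of agent $n$ depends only on the time, on the past trajectory of the states in $B(n,\kappa)$, and on a seed shared by all agents. Its design may use the entire model and unlimited computation. It learns about the initial state only through these observations.

\section{Perturbation Theory for the Bellman Equation}
Let $s^{n\to y}$ be the state $s$ with $x_n$ replaced by $y$. We set
\[
\nabla_n^yf(s)\equiv f(s^{n\to y})-f(s),\qquad \osc_nf\equiv\max_{s,y}|\nabla_n^yf(s)| .
\]
The uncoupled generator and the perturbations are
\[
\mathcal L^0f(s)\equiv\sum_{n,y}w_n^0(y\mid x_n)\nabla_n^yf(s),\qquad G_n^af(s)\equiv\sum_yg_n(y\mid s,a)\nabla_n^yf(s),
\]
so that $|G_n^af|\le\eps\osc_nf$. The Bellman equation reads
\begin{equation}\label{eq:bellman}
(\lambda-\mathcal L^0)V^*(s)=\sum_n\max_a\{R_n(s,a)+G_n^aV^*(s)\}.
\end{equation}
The maximization separates over agents because, in continuous time, no two of them jump together.

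\medskip\noindent\textbf{The Uncoupled Resolvent.}
Let $\mathcal K\equiv(\lambda-\mathcal L^0)^{-1}$. Then $\mathcal Kf(s)$ is the expected discounted integral of $f$ along the uncoupled process started at $s$.

\begin{lemma}\label{lem:res}
If $f$ depends only on the agents in a set $U$, then so does $\mathcal Kf$. Moreover, $\osc_n\mathcal Kf\le\osc_nf$ for every $n$.
\end{lemma}
\begin{proof}
The first claim holds because uncoupled agents evolve independently. For the second, realize agent $n$ as a residual chain with rates $w_n^0(y\mid x)-\mu\nu_n(y)$, interrupted at rate $\mu$ by resets to a state drawn from $\nu_n$. Start two copies of the system at $s$ and $s^{n\to y}$. Let them share these resets and the trajectories of all other agents, and let them move together after the first reset. This gives
\begin{equation}\label{eq:couple}
\nabla_n^y\mathcal Kf(s)=\int_0^\infty e^{-(\lambda+\mu)t}\,\E[f(S'(t))-f(S(t))]\,\mathrm{d}t .
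\end{equation}
Here $S$ and $S'$ agree outside $n$, and agent $n$ follows the residual chain from $x_n$ and from $y$, respectively. The expectation is at most $\osc_nf$ in absolute value, and $\lambda+\mu\ge1$.
\end{proof}

\noindent\textbf{Planning to Every Order.}
Starting from $W_0\equiv0$, we iterate \eqref{eq:bellman}:
\begin{equation}\label{eq:iter}
h_{k,n}(s)\equiv\max_a\{R_n(s,a)+G_n^aW_k(s)\},\qquad W_{k+1}\equiv\sum_n\mathcal Kh_{k,n}.
\end{equation}
The policy $\pi_k$ lets agent $n$ play the first maximizer in $h_{k,n}$, in a fixed order of actions. The value estimate is $\hat v_k\equiv\lambda W_{k+1}/N$. Algorithm~\ref{alg} computes both without forming the joint state space.

\begin{algorithm}[t]
\caption{Perturbative planning of order $k$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An $\eps$-coupled GMDP and an order $k\ge0$. Set $W_0=0$.
\FOR{$j=0,\dots,k$}
\FORALL{agents $n$}
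\STATE Tabulate $h_{j,n}$ and its maximizer on the states of $B(n,2^j)$.
\STATE Solve $(\lambda-\mathcal L^0)f=h_{j,n}$ on this ball to obtain $\mathcal Kh_{j,n}$.
\ENDFOR
\STATE Represent $W_{j+1}$ by the $N$ tables $\mathcal Kh_{j,n}$.
\ENDFOR
\STATE \textbf{Output:} The policy $\pi_k$ and the estimate $\hat v_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Weak coupling expansion for planning]\label{thm:upper}
For every $\eps$-coupled GMDP and every $k\ge0$, the policy $\pi_k$ is stationary, deterministic and $2^k$-hop. Its loss is at most
\[
E_k\equiv\prod_{j=0}^k\big(2\eps\,b(2^j)\big)\le(4\eps)^{k+1}\Delta^{2^{k+1}},
\]
and $|v^*(s)-\hat v_k(s)|\le E_k/2$ for all $s$. Algorithm~\ref{alg} uses $(k+1)Nq^{O(b(2^k))}$ arithmetic operations. If $k+1\le\ell$, then $E_k\le\eps^{k-1}$. In particular, $k=\lfloor\ell\rfloor-1$ gives $E_k\le\eps^{\ell-3}$.
\end{theorem}
\begin{proof}
We first show that $h_{k,n}$ and its maximizer depend only on $B(n,2^k)$. This is clear for $k=0$. If it holds for $k$, then by Lemma~\ref{lem:res}
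\begin{equation}\label{eq:grad}
\nabla_n^yW_{k+1}=\sum_{m\in B(n,2^k)}\nabla_n^y\mathcal Kh_{k,m},
\end{equation}
which depends only on $B(n,2^{k+1})$. The claim follows for $k+1$. Each table and each linear system in Algorithm~\ref{alg} thus has dimension at most $q^{b(2^k)}$, which gives the running time.

Next, put $d_k\equiv\max_n\osc_n(W_{k+1}-W_k)$. Since $h_{0,m}$ takes values in $[-1,0]$, we have $d_0\le b(1)$. For $k\ge1$, the function $h_{k,m}-h_{k-1,m}$ is at most $\eps d_{k-1}$ in absolute value and depends only on $B(m,2^k)$. At most $b(2^k)$ of these functions depend on a given agent. Lemma~\ref{lem:res} yields $d_k\le2\eps\,b(2^k)\,d_{k-1}$, and hence $\eps d_k\le E_k/2$.

For a joint action $a=(a_n)$, the generator of the GMDP is $\mathcal L^a=\mathcal L^0+\sum_nG_n^{a_n}$. By \eqref{eq:iter},
\begin{equation}\label{eq:resid}
(\lambda-\mathcal L^a)W_{k+1}-\sum_nR_n(\cdot,a_n)
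=\sum_n\big[h_{k,n}-R_n(\cdot,a_n)-G_n^{a_n}W_k\big]-\sum_nG_n^{a_n}(W_{k+1}-W_k).
\end{equation}
The first sum on the right is nonnegative, and it vanishes under $\pi_k$. The second is at most $N\eps d_k$ in absolute value. By Dynkin's formula, the expected discounted integral of the left side under a policy $\pi$ equals $W_{k+1}(s)-V^\pi(s)$. Therefore
\[
\hat v_k-E_k/2\;\le\;v^{\pi_k}\;\le\;v^*\;\le\;\hat v_k+E_k/2 .
\]
The bound on $E_k$ follows from $b(\rho)\le2\Delta^\rho$. Finally, if $k+1\le\ell$, then $\Delta^{2^{k+1}}\le\Delta^\xi=1/\eps$ and $4^{k+1}\le\xi^2\le3^\xi\le1/\eps$.
\end{proof}

At order $\lfloor\ell\rfloor-1$ the tables can be exponentially large in $\eps^{-1/2}$. They can be avoided by computing actions on demand.

\begin{proposition}\label{prop:sample}
Count one operation for each sample of an exponential time, or of a single-agent Markov chain at a given time. Every $\eps$-coupled GMDP has a randomized stationary policy of radius at most $\xi/2$ and loss at most $2\eps^{\ell-3}$, for which an agent's action can be drawn in $(q/\eps)^{O(\ell^2)}$ operations, independently of $N$.
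\end{proposition}
\begin{proof}
We evaluate \eqref{eq:grad} by nested sampling from \eqref{eq:couple}. The error analysis is in Appendix A.
\end{proof}

\section{Limits of Approximate Planning}
The bound of Theorem~\ref{thm:upper} stops improving near order $\ell$. We now show that this is a property of the problem and not of the method.

\medskip\noindent\textbf{Bisection.}
Fix $\lambda\in(0,1]$ and put $\mu=1-\lambda$. A \emph{writer} is an agent with states blank, $0$ and $1$, and with actions $0$ and $1$. It has two independent Poisson clocks. If its \emph{write clock}, of rate $\eps$, rings while it is blank, it takes its current action as its state. If its \emph{erase clock}, of rate $\mu$, rings, it becomes blank. This fits Definition~\ref{def:coupled}, with $\nu_n$ the point mass on blank. The planner decides what is written, but not where or when.

A writer $n$ is \emph{in conflict} if the writers in $B(n,1)$ hold both a $0$ and a $1$. Its reward is $-1$ in that case and $0$ otherwise. A disagreement between distant writers costs nothing immediately, but the next lemma shows that only logarithmically many writes are needed to expose it.

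\begin{lemma}\label{lem:bisect}
Let $j\ge0$ be an integer, and consider a path of writers with at most $2^{j+1}$ edges whose endpoints hold different bits at time $t$. Under any policy, conditionally on the history up to $t$, some writer on the path is in conflict at time $t+1$ with probability at least
\[
p_j\equiv e^{-3}\Big(\frac{\eps}{2j}\Big)^j,\qquad p_0\equiv e^{-3}.
\]
The same holds if one endpoint is frozen, that is, has no clocks.
\end{lemma}
\begin{proof}
Two writers at distance at most two along the path lie in the unit ball of a writer on the path. For $j=0$, it therefore suffices that neither endpoint is erased, which has probability at least $e^{-2}$.

For $j\ge1$, split $[t,t+1]$ into $j$ windows of length $1/j$. Suppose that at the start of a window two writers on the path hold different bits and are at distance at most $2^{i+1}$, with $i\ge1$. If they are not adjacent, choose a writer $m$ between them at distance at most $2^i$ from both. With conditional probability at least
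\[
e^{-3/j}\big(1-e^{-\eps/j}\big)\ge e^{-3/j}\frac{\eps}{2j},
\]
none of the three erase clocks rings during the window and the write clock of $m$ does. Then $m$ holds a bit at the end of the window. Whichever bit it is, it differs from the bit of one of the two writers. If the two writers are adjacent, it suffices that neither is erased, which is at least as likely. In both cases we obtain a disagreeing pair at distance at most $2^i$. Applying this for $i=j,\dots,1$ proves the claim.
\end{proof}

\noindent\textbf{Encoding Constraints.}
Fix $\beta\in(0,1)$. Consider a system of $M$ Boolean constraints, each on at most three distinct variables, in which every variable occurs between one and five times. Put $c_0\equiv6\ln(6/\beta)$.

We represent each variable by a complete $(\Delta-1)$-ary tree of writers of height
\[
H\equiv\lceil\log_{\Delta-1}(c_0/\eps)\rceil .
\]
The tree has at least $c_0/\eps$ leaves and at most $2\Delta c_0/\eps$ nodes. Each occurrence of the variable is assigned its own leaf, called a \emph{port}. Each constraint is an agent with one state and one action, adjacent to its ports. Its reward is $-1$ if all its ports hold bits and these bits violate the constraint, and $0$ otherwise. The resulting GMDP is $\eps$-coupled and has degree at most $\Delta$. Let $s_0$ be the state in which all writers are blank.

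\begin{proposition}\label{prop:encode}
If the system is satisfiable, then $v^*(s_0)=0$. If every assignment violates at least $\beta M$ constraints, then $v^*(s_0)\le-\eps^{\ell+C}$, where $C$ depends only on $\beta$.
\end{proposition}
\begin{proof}
Given a satisfying assignment, let every writer always play the value of its variable. No penalty ever occurs.

For the second claim, fix any policy and a time $t\ge1$. A writer holds a bit at time $t$ if, during $[t-1,t]$, its write clock rang and its erase clock did not. These events are independent across writers and have probability at least $\eps/6$. A given tree is therefore entirely blank with probability at most $e^{-c_0/6}=\beta/6$.

In each tree that is not blank, call the first writer holding a bit, in a fixed order, the \emph{witness}. Assign to each variable the bit of its witness, or $0$ if it has none. This assignment violates at least $\beta M$ constraints. Call a constraint \emph{exposed} if it is violated and all its variables have witnesses. The expected number of exposed constraints is at least $\beta M-3M\beta/6=\beta M/2$.

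Condition on the history up to $t$ and take an exposed constraint. With probability at least $e^{-6}(\eps/2)^3$, during $[t,t+1]$ the write clocks of all its ports ring, and none of its ports or witnesses is erased. Let $j$ be the least positive integer with $2^{j+1}\ge2H$. At time $t+1$ there are two cases.
\begin{itemize}
\item Every port agrees with its witness. Then the ports violate the constraint, and they still do so at time $t+2$ with probability at least $e^{-3}\ge p_j$.
\item Some port disagrees with its witness. They are joined by a path of at most $2H$ edges. By Lemma~\ref{lem:bisect}, their tree contains a conflict at time $t+2$ with probability at least $p_j$.
\end{itemize}
So with probability at least $p\equiv e^{-6}(\eps/2)^3p_j$, the constraint agent or a writer in one of its trees is penalized at time $t+2$. Each penalized agent is counted in this way for at most five constraints. The expected total reward at every time from $3$ on is thus at most $-\beta Mp/10$. There are at most $3M$ variables, so $N\le M(1+6\Delta c_0/\eps)$, and
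\[
v^*(s_0)\le-\frac{e^{-3}\beta\,p}{10\,(1+6\Delta c_0/\eps)} .
\]
Since $\log_{\Delta-1}(1/\eps)\le2\xi$, we have $H=O(\xi)$ and $j\le\ell+O(1)$. Moreover, $j\ln(2j)=O(\ell^2)=O(\xi)$, and $\xi\le\ln(1/\eps)$. Hence $(2j)^j$ is at most $\eps^{-O(1)}$. So are $\Delta$ and every constant, because $\eps\le\Delta^{-2}\le1/9$. All implied constants depend only on $\beta$, and the claim follows.
\end{proof}

\noindent\textbf{Computational Hardness.}
We use the following form of the PCP theorem \cite[Proposition 2.1.2]{Feige}. Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some absolute $\beta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.

\begin{theorem}[Hardness beyond all orders]\label{thm:hard}
There is an absolute integer $C\ge1$ with the following property. Fix $\Delta\ge3$ and rationals $0<\eps\le\Delta^{-2}$ and $\lambda\in(0,1]$. For $\eps$-coupled GMDPs of degree at most $\Delta$, with discount rate $\lambda$ and at most three states and two actions per agent, it is NP-hard to distinguish
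\[
v^*(s_0)=0\qquad\text{from}\qquad v^*(s_0)\le-\eps^{\ell+C}.
\]
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, for all such GMDPs, a stationary policy that can be evaluated in polynomial time and has loss at most $\eps^{\ell+C}/2$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:encode} to the formula. For fixed $\eps$ and $\Delta$ the reduction has linear size, which proves the first claim.

For the second, put $\theta=\eps^{\ell+C}$. The returned policy has $v^\pi(s_0)\ge-\theta/2$ if the formula is satisfiable, and $v^\pi(s_0)\le-\theta$ in the other case. Now $v^\pi(s_0)$ is the expected reward per agent at an independent exponential time of rate $\lambda$. An expected $O(N/\lambda)$ clock rings precede that time. Thus $O(\theta^{-2})$ simulations distinguish the two cases with high probability.
\end{proof}

The proof shows that a given policy is easy to evaluate by simulation, so the barrier comes from the optimization. It also shows that the doubly exponential constants of Theorem~\ref{thm:upper} are unavoidable.

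\begin{corollary}
Let $k>C$. Suppose that a polynomial-time algorithm approximates $v^*(s_0)$ within $D_k\eps^{k+1}$ on the GMDPs of Theorem~\ref{thm:hard}, for all rational $\eps\le\Delta^{-2}$. Unless $\mathrm P=\mathrm{NP}$, we have $D_k\ge\frac12\Delta^{2^{k-C}}$.
\end{corollary}
\begin{proof}
Take $\eps=\Delta^{-2^{k-C}}$, so that $\ell+C=k$. Theorem~\ref{thm:hard} forces $D_k\eps^{k+1}\ge\eps^k/2$.
\end{proof}

\noindent\textbf{The Price of Local Information.}
Let $\Gamma_\kappa(\eps)$ be the supremum, over $\eps$-coupled GMDPs of degree at most $\Delta$, of the infimum of the loss over $\kappa$-hop policies. The next result needs no complexity assumption.

\begin{theorem}[Optimal local policies]\label{thm:local}
There is an absolute constant $C'$ such that, for all $\Delta\ge3$, $0<\eps\le\Delta^{-2}$ and integers $\kappa\ge1$,
\[
\eps^{\log_2\min\{\kappa,\xi\}+C'}\;\le\;\Gamma_\kappa(\eps)\;\le\;\eps^{\log_2\min\{\kappa,\xi\}-3}.
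\]
For fixed $\Delta$ and $\kappa$, and $\eps\to0$,
\[
\Gamma_\kappa(\eps)=\Theta\big(\eps^{1+\lfloor\log_2\kappa\rfloor}\big).
\]
Moreover, for every $\kappa$ there is an $\eps$-coupled GMDP of degree at most $\Delta$ on which every estimate of the form $\frac1N\sum_nF_n(s_{B(n,\kappa)})$ misses $v^*(s)$ by at least $\eps^{\ell+C'}$ for some $s$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, with $k=\min\{\lfloor\log_2\kappa\rfloor,\lfloor\ell\rfloor-1\}$ and with $k=\lfloor\log_2\kappa\rfloor$, respectively.

For a lower bound, take $\lambda=1$ and $\mu=0$, and a path of writers $0,1,\dots,\kappa+1$. Writer $0$ is frozen and holds a uniformly random bit $z$, and the others start blank. A central planner always writes $z$ and pays nothing.

Now fix a $\kappa$-hop policy. With probability at least $(\eps/2)e^{-\eps\kappa}$, the write clock of agent $\kappa+1$ is the only one to ring during $[0,1]$. This agent has then seen only blanks when it writes, so its bit differs from $z$ with probability $1/2$. Put $j=\lfloor\log_2\kappa\rfloor$, so that $\kappa+1\le2^{j+1}$. By Lemma~\ref{lem:bisect}, there is then a conflict at time $2$ with probability at least $p_j$. It lasts forever, since $\mu=0$. For one of the two values of $z$, the policy therefore loses at least
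\[
\frac{e^{-2}}{\kappa+2}\cdot\frac{\eps}{4}\,e^{-\eps\kappa}\,p_j .
\]
For fixed $\kappa$ this has order $\eps^{j+1}$. If $\kappa\le\xi$, it is at least $\eps^{\log_2\kappa+O(1)}$, by the estimates that end the proof of Proposition~\ref{prop:encode}.

It remains to show $\Gamma_\kappa(\eps)\ge\eps^{\ell+O(1)}$ for every $\kappa$, and the claim about estimates. Both are proved in Appendix B, by hiding a satisfiable system of equations in the initial state.
\end{proof}

Thus doubling the radius of observation gains exactly one order in $\eps$. Beyond radius $\xi$, no fixed radius gains more than a constant number of further orders. The last statement covers every expansion truncated to terms of bounded range, and every average of local estimates obtained by a bounded number of message-passing rounds.

\section{Strong Actions and Discrete Time}
In the expansion of \cite{LK}, the uncoupled rates may depend on the agent's own action. To examine this case, let $\lambda=1$ and
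\begin{equation}\label{eq:strong}
w_n=w_n^0(y\mid x_n,a)+g_n(y\mid s,a),\qquad R_n=R_n^0(x_n,a)+\eps R_n^1(s,a),
\end{equation}
where $\sum_yw^0_n\le1$, $\sum_y|g_n|\le\eps$ and $R_n^0,R_n^1\in[-1,0]$. Call an action \emph{preferred} in state $x$ if it is optimal there for the isolated agent $(w_n^0,R_n^0)$. Let $\alpha\in(0,1]$ be such that every other action falls short by at least $\alpha$ in that agent's Bellman equation.

\begin{proposition}\label{prop:scope}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item Suppose that in \eqref{eq:strong}, for each agent and state, all preferred actions have the same rates $w_n^0$, and that $\eps\le\alpha/(20\Delta)$. Then planning reduces exactly to planning in an $\eps$-coupled GMDP on the same graph, and order $k$ gives loss at most $3\eps E_k$.
\item Without the condition on preferred actions, approximating $v^*$ in \eqref{eq:strong} within $c\eps$ is NP-hard for every rational $\eps\in(0,1]$, already for $\Delta=3$.
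\item Consider discrete-time GMDPs of degree three with discount factor $1/2$, in which all agents update simultaneously. Suppose each agent's kernel is within total variation $\eps$ of a kernel that ignores actions and neighbours. Approximating the optimal value per agent within $c\eps^2$ is NP-hard for every rational $\eps\in(0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, we show that only preferred actions are needed. The other two follow from Theorem~\ref{thm:hard} and from maximum cut. The details are in Appendix C.
\end{proof}

After scaling their rewards by $\eps$, the hard instances of Theorem~\ref{thm:hard} with $\lambda=1$ are of the first kind, with $\alpha=1$. The barrier for that class is therefore again $\eps^{\ell\pm O(1)}$ for small $\eps$.

\section{Conclusion}
In weakly coupled continuous-time GMDPs of bounded degree, planning can be carried to every order in the coupling at a cost linear in the number of agents. In the worst case, about $\log_2\log_\Delta(1/\eps)$ orders are useful. Beyond a constant number of further orders, efficient algorithms fail unless $\mathrm P=\mathrm{NP}$, and local policies fail unconditionally.

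Our hard instances use graphs of exponential growth, ties between actions, and states that the uncoupled dynamics never enters. On grids, the bound $E_k$ continues to improve for many more orders. It remains open whether the same barrier appears for two-state agents whose uncoupled noise visits both states.

\section*{Appendix A -- Computing actions on demand}
We prove Proposition~\ref{prop:sample}. Let $k=\lfloor\ell\rfloor-1$, so that $2^k\le\xi/2$ and $b\equiv b(2^k)\le2\eps^{-1/2}$. For $j<k$, equations \eqref{eq:couple} and \eqref{eq:grad} give
\[
\nabla_n^yW_{j+1}(s)=\frac1{\lambda+\mu}\,\E\sum_{m\in B(n,2^j)}\big[h_{j,m}(S'(T))-h_{j,m}(S(T))\big],
\]
where $T$ is an independent exponential time of rate $\lambda+\mu$. The sum is at most $b(1+2\eps\max_m\osc_mW_j)$ in absolute value. By induction, both the sum and $\osc_nW_{j+1}$ are at most $(3b)^{j+1}$.

We estimate the expectation by an average of $J$ independent samples. In each sample, we evaluate every $h_{j,m}$ from recursive estimates of the differences $\nabla_m^zW_j$. The recursion ends at $W_0=0$. Each call simulates only the at most $b$ agents of $B(n,2^{j+1})$.

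Let $e_j$ be the largest mean absolute error of an estimate of a difference of $W_j$. The induced mean error in $h_{j,m}$ is at most $qe_j$. Hence $e_0=0$ and
\[
e_{j+1}\le2bq\,e_j+\frac{(3b)^{j+1}}{\sqrt J},\qquad\text{so}\qquad e_k\le\frac{k(3bq)^k}{\sqrt J}.
\]
A choice $J=(q/\eps)^{O(\ell)}$ ensures $2qe_k\le\eps^\ell$. The recursion has depth $k$ and branches at most $2bqJ$ times per call, so it costs $(q/\eps)^{O(\ell^2)}$ operations.

Let agent $n$ play the maximizer in \eqref{eq:iter} computed from these estimates. In expectation, this falls short of $h_{k,n}$ by at most $2qe_k$. The first sum in \eqref{eq:resid} is then at most $N\eps^\ell$ on average. The loss is at most $E_k+\eps^\ell\le2\eps^{\ell-3}$. \qed

\section*{Appendix B -- The barrier for arbitrary radius}
We complete the proof of Theorem~\ref{thm:local}. Take $\lambda=1$ and $\mu=0$.

\medskip\noindent\textbf{The instance.}
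Let $\mathcal G$ be a $3$-regular graph with $r\ge15$ vertices and large girth, to be specified below. Such graphs exist \cite{ES}. Put a variable $z_u$ on each vertex and a constraint $z_u\oplus z_v=\sigma_{uv}$ on each edge. Apply the encoding of Section 4 with $\beta=1/20$, with one change: the agent of the constraint $uv$ stores $\sigma_{uv}$ as a state that never changes. This defines a single GMDP, and the right-hand sides $\sigma$ are part of its initial state. All writers start blank. Proposition~\ref{prop:encode} applies for each fixed $\sigma$. Let $\theta=\eps^{\ell+C}$ be its bound.

We compare two distributions of $\sigma$. Under the \emph{planted} distribution, $\sigma_{uv}=z_u\oplus z_v$ for a uniformly random assignment $z$, and so $v^*=0$. Under the \emph{uniform} distribution, the $\sigma_{uv}$ are independent fair bits. With $\mathsf H$ the binary entropy, some assignment then violates at most a fraction $1/20$ of the $3r/2$ constraints with probability at most
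\[
2^r\,2^{-\frac{3r}2(1-\mathsf H(1/20))}\le2^{-0.07r}\le\tfrac12 .
\]
Consequently,
\begin{equation}\label{eq:two}
\E_{\rm pl}\,v^*=0,\qquad \E_{\rm unif}\,v^*\le-\theta/2 .
\end{equation}

On a set of edges of $\mathcal G$ that forms a forest, the planted bits are also independent and fair. For any fixed $\rho$, once the girth is large enough, the constraint agents in each ball $B(n,\rho)$ correspond to a forest. The initial state of such a ball then has the same law under both distributions.

Taking $\rho\ge\kappa$, an estimate $\frac1N\sum_nF_n(s_{B(n,\kappa)})$ has the same mean under both. By \eqref{eq:two}, it misses $v^*$ by at least $\theta/4$ at some state.

\medskip\noindent\textbf{Finite speed of information.}
A $\kappa$-hop policy may relay information over longer distances through the states of other agents. To control this, choose $T$ with $e^{-T}\le\theta/8$. Call a sequence of write rings $(m_1,t_1),\dots,(m_i,t_i)$ a \emph{chain} for agent $n$ if
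\[
T\ge t_1>\dots>t_i,\qquad m_1\in B(n,1),\qquad m_{j+1}\in B(m_j,\kappa)\ \text{ for } j<i .
\]
The expected number of chains of length $i$ is at most
\[
2\Delta\,(2\Delta^\kappa)^{i-1}\frac{(\eps T)^i}{i!}.
\]
Fix $i$ so that this is at most $\theta/8$. The choice does not depend on $\mathcal G$. Now choose the girth large enough for $\rho=1+i\kappa$.

Fix any $\kappa$-hop policy $\pi$. Attach to each ring an independent random number, used to draw the action. The bit written by agent $m$ at a ring is determined by this number, the time, the seed, and the earlier trajectory of $B(m,\kappa)$. Unfold this dependence backwards in time. If $n$ has no chain of length $i$, then the trajectory of $B(n,1)$ on $[0,T]$ is determined by the clocks, their random numbers, the seed, and the initial state of $B(n,\rho)$.

The absence of a chain depends only on the clocks, and the initial state of $B(n,\rho)$ has the same law under both distributions. Hence, at each time $t\le T$, the expected reward of agent $n$ differs between them by at most $\theta/8$. Times after $T$ carry total weight at most $\theta/8$. With \eqref{eq:two}, we obtain
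\[
\E_{\rm pl}\,v^\pi\le\E_{\rm unif}\,v^\pi+\theta/4\le-\theta/4 .
\]
Since $v^*=0$ at every planted state, the loss of $\pi$ is at least $\theta/4\ge\eps^{\ell+C+1}$. \qed

\section*{Appendix C -- Strong actions and discrete time}
We prove the three parts of Proposition~\ref{prop:scope}.

\medskip\noindent\textbf{Reduction to preferred actions.}
Let $V_n^0\in[-1,0]$ be the optimal value of the isolated agent $n$. Define
\begin{align*}
\alpha_n(x,a)&\equiv V_n^0(x)-R_n^0(x,a)-\sum_yw_n^0(y\mid x,a)\big[V_n^0(y)-V_n^0(x)\big],\\
\tilde R_n(s,a)&\equiv\eps R_n^1(s,a)+\sum_yg_n(y\mid s,a)\big[V_n^0(y)-V_n^0(x_n)\big]\in[-2\eps,\eps].
\end{align*}
Then $\alpha_n=0$ for preferred actions and $\alpha_n\ge\alpha$ otherwise. The function $U=V^*-\sum_nV_n^0$ is the unique solution of
\begin{equation}\label{eq:U}
U(s)=\sum_n\max_a\Big\{-\alpha_n(x_n,a)+\tilde R_n(s,a)+\sum_yw_n(y\mid s,a)\nabla_n^yU(s)\Big\}.
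\end{equation}

In each state, replace every action that is not preferred by a copy of a preferred one, and use the rewards $\tilde R_n$. By assumption, the rates $w_n^0$ no longer depend on the action. After the rescaling $\tilde R_n\mapsto(\tilde R_n-\eps)/(3\eps)$, this restricted problem is an $\eps$-coupled GMDP. Let $\bar U$ be its optimal value before rescaling.

To bound $\osc_n\bar U$, start two copies of the restricted problem at states that differ in one agent. Control one optimally and apply the same actions to the other. Couple the jumps of each agreeing agent maximally. Such an agent can come to disagree only if it has a disagreeing neighbour, and then at rate at most $2\eps$. The expected number of disagreements at time $t$ is thus at most $e^{2\eps\Delta t}$. Each disagreement changes at most $\Delta+1$ rewards, by at most $3\eps$ each. The second copy cannot earn more than its optimal value, and the roles of the copies can be exchanged. Therefore
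\[
\osc_n\bar U\le\frac{3\eps(\Delta+1)}{1-2\eps\Delta}\le5\eps\Delta .
\]

With $\bar U$ in place of $U$, a change of action alters the last two terms in the braces of \eqref{eq:U} by at most $3\eps+10(1+\eps)\eps\Delta\le12\eps\Delta<\alpha$. Each maximum is then attained at a preferred action. So $\bar U$ solves \eqref{eq:U}, and $U=\bar U$.

By Dynkin's formula, the value of any policy using only preferred actions is $\sum_nV_n^0$ plus its value in the restricted problem. Losses therefore transfer between the two problems, with the factor $3\eps$ from the rescaling. Theorem~\ref{thm:upper}, whose bound $E_k$ did not use $\eps\le\Delta^{-2}$, completes the proof.

\medskip\noindent\textbf{Hardness at first order.}
Take the instances of Theorem~\ref{thm:hard} with $\Delta=3$, $\lambda=1$ and write rate $1/9$. Their gap is an absolute constant. View the write rates as part of $w_n^0(y\mid x,a)$, set $g_n=0$ and $R_n^0=0$, and use the penalties as $R_n^1$. This has the form \eqref{eq:strong}, and the gap is now a constant times $\eps$.

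\medskip\noindent\textbf{Hardness in discrete time.}
Place an agent on each vertex of a cubic graph, with states blank, $0$, $1$ and dead, and with actions $0$ and $1$. A blank agent takes its action as its state with probability $\eps$ and dies otherwise. From every other state it moves to dead. The kernel is within total variation $\eps$ of the kernel that always moves to dead. An agent holding a bit earns $-1/3$ for each neighbour holding the same bit, and all other rewards are zero.

From the all-blank state, only the first joint action matters, and it defines a cut. Each uncut edge is penalized after one step with probability $\eps^2$, and no other penalty occurs. The optimal value per agent is thus a fixed negative constant times $\eps^2/N$ times the least number of uncut edges. Maximum cut on cubic graphs is NP-hard to approximate within some constant factor \cite{AK}, and it is always at least $3N/4$. It is therefore NP-hard to approximate within an additive constant times $N$, which proves the claim. \qed

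\end{document}
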